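# Agnostic Individually Fair Learning with One-Sided Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification in which $k$ individuals arrive per round, labels are revealed only for those accepted, and individual fairness is judged by panels of auditors. Existing algorithms compete only with policies that no panel ever flags. When panels are sampled from a population that disagrees, this benchmark can shrink to the nearly constant policies. We show how to compete, for any budget $\beta$, with every policy that a random panel flags with probability at most $\beta$, while being flagged on at most $\beta T$ of the $T$ rounds. As in earlier work, the comparator is audited with a tolerance smaller by $\epsilon$.

The cost depends sharply on what the panel reports. With a single violated pair we obtain $\tilde O(\sqrt T)$ regret, with a factor exponential in $k$ that no algorithm can avoid at any polynomial rate. With the list of violated pairs, the dependence on $k$ becomes logarithmic, because the objections to a random lottery suffice to estimate the verdict on policies that were never deployed. The best rate without an exponential factor is then $T^{1-\Theta(\epsilon)}$ when the budget counts wronged individuals. When it counts flagged rounds, the exponent lies between $1-O(\epsilon)$ and $1-\Omega(\epsilon^2)$. With adversarial panels the corresponding guarantee is impossible. This gives an affirmative answer to the question of Bechavod and Roth of whether i.i.d. panels make learning easier.

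## 1 Introduction

A lender finds out whether an applicant would repay only by granting the loan. A lender who submits its decisions to fairness auditors has a second blind spot: it hears their verdict on the policy it used, and not on the alternatives. To choose well, it must reason about both kinds of missing outcome.

Individual fairness (Dwork et al., 2012) requires similar people to be accepted with similar probabilities. Since nobody can write down the relevant notion of similarity, Gillen et al. (2018) and Bechavod et al. (2020) let a human auditor point to pairs who were treated too differently. Bechavod and Roth (2023) introduced one-sided labels into this model, and replaced the auditor with changing panels whose members may disagree.

These works compete with the best policy that is *never* flagged. Under disagreement, that benchmark is fragile. Suppose each round brings one applicant who repays and one who defaults, and some hypothesis tells them apart. Suppose also that one random panel in a hundred regards the two as identical, while the others see nothing wrong. The perfect classifier satisfies 99% of panels. Yet the benchmark soon contains only policies that treat the two applicants almost alike, and any learner flagged on $o(T)$ rounds must almost always do the same.

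We study the agnostic problem. The learner is given a rate $\beta$ of objections that it may incur, and must be as accurate as the best policy with that rate. Varying $\beta$ traces out the accuracy–fairness frontier. Bechavod and Roth close their paper by asking whether matters improve when panels are drawn i.i.d. We show that the frontier is learnable with i.i.d. panels and not with adversarial ones, and we determine how the cost of learning it depends on the panel's feedback.

### 1.1 Overview of Results

We measure unfairness either by the number of flagged rounds, as in earlier work, or by the number of wronged individuals (Section 2). We reduce learning under a budget to a weighted regret problem over finitely many policies (Section 3). Write $L=O(\epsilon^{-2}\ln(2kT)\ln(2|\mathcal H|))$, where $\mathcal H$ is the hypothesis class. Our algorithms never exceed the budget, and they allow adversarial individuals and labels.

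1. **Single pairs** (Section 4.1). For flagged rounds, a learner that deploys only mixtures of hypotheses has regret $O(\beta^{-1}(6/\epsilon)^{k/2}\sqrt{TL})$.
2. **Lists** (Section 4.2). If the panel lists the violated pairs, regret $O(\beta^{-1}T^{1-c}L^{c})$ is achievable. Here $c=\Omega(\epsilon)$ for wronged individuals and $c=\Omega(\epsilon^2)$ for flagged rounds.
3. **Lower bounds** (Section 5.1). A regret bound $T^{1-c}$ must carry a factor $2^{\Omega(k)}$ in each of three situations: reports have $o(k)$ bits; the learner deploys only mixtures of hypotheses; or $c$ exceeds an absolute constant times $\epsilon$.
4. **Adversarial panels** (Section 5.2). Competing with all policies flagged on a $\beta$ fraction of rounds forces linear regret, already for two fixed individuals.

Items 2 and 3 are the main result. They identify the optimal exponent as $1-\Theta(\epsilon)$ for wronged individuals, and leave a quadratic gap in $\epsilon$ for flagged rounds. Our results are statistical. The algorithms maintain up to $e^L$ weights and are not oracle-efficient.

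### 1.2 Related Work

We draw on work in constrained online learning and in population recovery. One-sided label feedback was introduced by Helmbold et al. (2000). Our handling of the budget is the primal–dual method for bandits with knapsacks (Badanidiyuru et al., 2018; Immorlica et al., 2022), and our single-pair algorithm adapts Exp4 (Auer et al., 2002). The impossibility result for adversarial panels follows the two-continuation argument of Mannor et al. (2009). Castiglioni et al. (2026) study a related feedback model, in which a multivariate distribution function is learned from one-bit threshold queries.

In lossy population recovery, one estimates a distribution over strings from samples with randomly erased coordinates (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy et al. (2017) and De et al. (2017) found the optimal exponent by complex analysis. Our Lemma 4.4 is an explicit real-node variant of their upper bound, in a form that can be applied twice to handle graphs. Their lower bounds concern erasures chosen by nature, whereas our learner chooses its own experiments and may deploy any policy it wants to evaluate. Our lower bound therefore builds an instance in which every policy acts as an erasure channel for almost every comparator. It also uses moment matching (Wu and Yang, 2019) and the orthogonality of parities (Blum et al., 1994; Steinhardt et al., 2016).

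Allowing some violations is common in batch treatments of individual fairness. Rothblum and Yona (2018) do so with a known metric, and Jung et al. (2021) with constraints elicited in advance. Teh and Goldberg (2026) minimize the number of stakeholders who reject a lottery, using membership queries to recover their constraints. In our setting each panel is consulted once, about one deployed policy.

The closest works are Bechavod and Roth (2023) and Bechavod (2024). With one-sided labels, the former bounds regret and flagged rounds by $O(T^{4/5})$. The latter obtains $O(T^{2/3})$ and $O(T^{5/6})$ with an oracle-efficient algorithm. Both compete with never-flagged policies, and both penalize the score gap on the reported pair. Against a comparator that is sometimes flagged, this penalty may charge the comparator nearly $1$ per flagged round and the learner only $\epsilon$, so the analysis loses a factor $1/\epsilon$. We work directly with the non-convex unfairness loss and lose no factor.

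## 2 Preliminaries

Let $\mathcal X$ be a feature space and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ a finite class that contains a constant function. A *policy* $f:\mathcal X\to[0,1]$ gives each individual a score, which is her probability of acceptance. It is *proper* if it lies in the convex hull $\Delta\mathcal H$. Throughout, $k\ge2$ and $0<\epsilon\le\alpha\le1$.

### 2.1 Panels and Their Objections

An auditor is a symmetric function $d:\mathcal X^2\to[0,1]$. At tolerance $\alpha$, she objects to $f$ on $(x,x')$ if $f(x)-f(x')>d(x,x')+\alpha$. A panel of $m$ auditors with quota $\gamma\in(0,1]$ objects when at least $\gamma m$ members do. It therefore behaves like one auditor whose distance on each pair is the $\lceil\gamma m\rceil$-th smallest of the members' distances (Bechavod and Roth, 2023). We write $d$ for this function too.

**Definition 2.1 (Objection list).** Let $X$ be the set of distinct points among the individuals $x^1,\dots,x^k$ of a round. The objection list of $f$ is
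$$V_\alpha(f)=\{(x,x')\in X^2: f(x)-f(x')>d(x,x')+\alpha\}.$$
The panel *flags* $f$ if the list is nonempty and *accepts* $f$ otherwise. An individual $x'$ is *wronged* if some pair $(x,x')$ is on the list.

**Definition 2.2 (Losses).** Given labels $y^1,\dots,y^k\in\{0,1\}$, let
$$\mathrm{Err}(f)=\frac1k\sum_{i}|f(x^i)-y^i|,$$
$$\mathrm{Unfair}_\alpha(f)=\mathbf 1[V_\alpha(f)\ne\emptyset],\qquad \mathrm{Wronged}_\alpha(f)=\frac1k\,\big|\{i: x^i\text{ is wronged}\}\big|.$$

We write $U_\alpha$ for either unfairness measure, and a superscript $t$ indicates the round. All losses lie in $[0,1]$. The error is affine in $f$, and constant policies have no unfairness.

### 2.2 Learning with a Budget of Objections

> **Algorithm 1: Interaction protocol.** For $t=1,\dots,T$:
> 1. The environment generates $k$ individuals, their labels, and a panel. The learner draws a policy $f^t$. These two choices are independent given the past.
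> 2. The learner sees the individuals and makes decisions $\hat y^{t,i}\in\{0,1\}$ with means $f^t(x^{t,i})$. It sees $y^{t,i}$ only if $\hat y^{t,i}=1$.
> 3. The learner receives a report on $V^t_\alpha(f^t)$. It incurs $\mathrm{Err}^t(f^t)$ and $U^t_\alpha(f^t)$.

As in adversarial bandits, the environment may know the distribution of $f^t$ but not the current draw. This differs from Bechavod and Roth's protocol, where it sees the deployed policy.

A *single-pair report* is an arbitrary element of $V^t_\alpha(f^t)$, or the statement that there is none. A *list report* is the whole set. Lists are natural for panels, since members without a veto must in general state all their objections for the votes to be counted (Bechavod, 2024).

**Definition 2.3 (Admissible policies).** For $\beta\in(0,1]$, a policy $\pi\in\Delta\mathcal H$ is *$\beta$-admissible* if, almost surely, $\mathbb E[U^t_{\alpha-\epsilon}(\pi)\mid\text{rounds }1,\dots,t-1]\le\beta$ for every $t$.

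If individuals and panels are i.i.d. across rounds, this says that the expected unfairness of $\pi$ is at most $\beta$. If only the panels are i.i.d., it suffices that this holds on each batch the environment may present. The labels are unrestricted.

**Definition 2.4 (Regret).** A learner has *regret at most $R$* if
$$\mathbb E\sum_t U^t_\alpha(f^t)\le\beta T+R\qquad\text{and}\qquad \mathbb E\sum_t\big(\mathrm{Err}^t(f^t)-\mathrm{Err}^t(\pi)\big)\le R$$
for every $\beta$-admissible $\pi$. It *respects the budget* if $\sum_tU^t_\alpha(f^t)\le\beta T$ on every run.

## 3 Reduction to Weighted Regret over Finitely Many Policies

### 3.1 Removing the Budget

**Definition 3.1 (Weighted regret).** Suppose that before each round the learner is given weights $a^t,\lambda^t\in[0,1]$ determined by the past. It has *weighted regret at most $R$* if, for all such weights, all environments and all $\pi\in\Delta\mathcal H$,
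$$\mathbb E\sum_t\Big[a^t\big(\mathrm{Err}^t(f^t)-\mathrm{Err}^t(\pi)\big)+\lambda^t\big(U^t_\alpha(f^t)-U^t_{\alpha-\epsilon}(\pi)\big)\Big]\le R.$$

This definition allows adversarial panels and places no condition on $\pi$.

**Theorem 3.2.** *Suppose the report determines $u^t=U^t_\alpha(f^t)$, and $\mathcal A$ has weighted regret at most $R$. Then Algorithm 2 respects the budget and has regret at most $(R+\sqrt T+1)/\beta$.*

> **Algorithm 2: Budget management.** Set $\lambda^1=0$. For $t=1,\dots,T$:
> - If $\sum_{s<t}u^s\le\beta T-1$, run $\mathcal A$ with weights $(\beta,\lambda^t)$. Let $\lambda^{t+1}$ be the point of $[0,1]$ closest to $\lambda^t+(u^t-\beta)/\sqrt T$.
> - Otherwise, deploy a constant hypothesis.

*Proof.* The budget is respected because $u^t\le1$ and constants have no unfairness. Let $t^*$ be the number of rounds on which $\mathcal A$ runs. For $\lambda\in[0,1]$ and $t\le t^*$,
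$$(\lambda^{t+1}-\lambda)^2\le(\lambda^t-\lambda)^2+2(\lambda^t-\lambda)(u^t-\beta)/\sqrt T+1/T.$$
Summing gives $\sum_{t\le t^*}(\lambda-\lambda^t)(u^t-\beta)\le\sqrt T$. If $t^*=T$, take $\lambda=0$. Otherwise $\sum_{t\le t^*}u^t>\beta T-1$, and we take $\lambda=1$. In both cases,
$$\sum_{t\le t^*}\lambda^t(u^t-\beta)\ge\beta(T-t^*)-1-\sqrt T.$$

The event $t\le t^*$ is determined by the past. We may thus apply Definition 3.1, imagining that $\mathcal A$ continues with zero weights after $t^*$. For admissible $\pi$,
$$\beta\,\mathbb E\sum_{t\le t^*}\big(\mathrm{Err}^t(f^t)-\mathrm{Err}^t(\pi)\big)\le R-\mathbb E\sum_{t\le t^*}\lambda^t(u^t-\beta)\le R+\sqrt T+1-\beta\,\mathbb E(T-t^*).$$
The remaining rounds add at most $T-t^*$ to the excess error. ∎

### 3.2 Finite Families of Policies

We use the sampling argument of Schapire et al. (1998), followed by unbiased rounding. Set
$$q=\lceil4/\epsilon\rceil,\qquad n=\lceil8\epsilon^{-2}\ln(2kT)\rceil,\qquad L=\ln\big(n|\mathcal H|^n\big).$$
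Let $\Pi$ consist of all averages of $n$ hypotheses, with repetition. Let $\Pi'$ consist of the policies $x\mapsto\lfloor q\sigma(x)+j/n\rfloor/q$, for $\sigma\in\Pi$ and $j\in\{0,\dots,n-1\}$. Both families have size at most $e^L$. Policies in $\Pi'$ take values in the *grid* $\{0,1/q,\dots,1\}$.

**Lemma 3.3.** *For each $\pi\in\Delta\mathcal H$ there are random policies $\sigma\in\Pi$ and $\sigma'\in\Pi'$ such that, for any fixed individuals, labels and panel,*
$$\mathbb E\,\mathrm{Err}(\sigma')=\mathbb E\,\mathrm{Err}(\sigma)=\mathrm{Err}(\pi),\qquad \mathbb E\,U_\alpha(\sigma')\le\mathbb E\,U_{\alpha-\epsilon/2}(\sigma)\le U_{\alpha-\epsilon}(\pi)+1/T.$$

*Proof.* Let $\sigma$ average $n$ independent draws from $\pi$, and obtain $\sigma'$ using a uniform $j$. Since $q\sigma(x)$ is a multiple of $1/n$, the rounding is unbiased. This gives the equalities. We always have $|\sigma'-\sigma|\le\epsilon/4$, so $V_\alpha(\sigma')\subseteq V_{\alpha-\epsilon/2}(\sigma)$. By Hoeffding's inequality, $|\sigma-\pi|\le\epsilon/4$ on all $k$ individuals except with probability $2ke^{-n\epsilon^2/8}\le1/T$. On that event $V_{\alpha-\epsilon/2}(\sigma)\subseteq V_{\alpha-\epsilon}(\pi)$. ∎

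We run exponential weights on these families, with $P^t(f)\propto\exp(-\eta\sum_{s<t}\hat\ell^s(f))$ for loss estimates $\hat\ell^s$. If $\eta\hat\ell^t\ge-1$ throughout, the standard potential argument (Auer et al., 2002) shows that every member $f$ satisfies
$$\sum_t\langle P^t,\hat\ell^t\rangle-\sum_t\hat\ell^t(f)\le\frac L\eta+\eta\sum_t\langle P^t,(\hat\ell^t)^2\rangle.\tag{1}$$

## 4 Agnostic Guarantees for Accuracy and Fairness

### 4.1 Single-Pair Reports

**Theorem 4.1.** *Let $U=\mathrm{Unfair}$. With single-pair reports, there is a proper learner that respects the budget and has regret $O\big(\beta^{-1}(6/\epsilon)^{k/2}\sqrt{TL}\big)$.*

*Proof.* Run exponential weights on $\Pi$ and deploy $f^t\sim P^t$. Fix a round, and condition on the past and on that round's individuals, labels and panel. Let $\bar f=\sum_fP^t(f)f$. Partition $\Pi$ into at most $(q+1)^k$ cells according to $(\lfloor qf(x^i)\rfloor)_{i\le k}$, and let $C(f)$ be the cell of $f$. Use $\hat\ell^t=a^t\hat e+\lambda^t\hat u\ge0$, where
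$$\hat e(f)=\frac1k\sum_i\Big(1-f(x^i)+2(1-y^i)\hat y^i\frac{f(x^i)}{\bar f(x^i)}\Big),\qquad \hat u(f)=\frac{\mathbf 1[f^t\in C(f)]}{P^t(C(f))}\,U_\alpha(f^t),$$
with $0/0=0$. Both quantities are observable.

Since $\mathbb E\hat y^i=\bar f(x^i)$, we have $\mathbb E\hat e(f)=\mathrm{Err}(f)+\frac1k\sum_i(1-y^i)$. The last term is the same for every $f$ and cancels in (1). Using $f^2\le f$, we also get $\mathbb E\langle P^t,\hat e^2\rangle\le2+8=10$.

Policies in one cell differ by at most $\epsilon/4$ on each individual, so $\mathbb E\hat u(f)\le U_{\alpha-\epsilon/2}(f)$. Moreover $\langle P^t,\hat u\rangle=U_\alpha(f^t)$, and $\mathbb E\langle P^t,\hat u^2\rangle\le\mathbb E[1/P^t(C(f^t))]\le(q+1)^k$.

Each second-moment term in (1) thus has mean at most $20+2(q+1)^k\le3(q+1)^k$. Take expectations in (1), optimize $\eta$, and average over the policy $\sigma$ of Lemma 3.3. The weighted regret is at most $2\sqrt{3(q+1)^kTL}+1$. Since $q+1\le6/\epsilon$, Theorem 3.2 gives the result. ∎

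### 4.2 List Reports and Counterfactual Audits

**Theorem 4.2.** *There is an absolute constant $c_1>0$ with the following property. With list reports, some learner respects the budget and has regret $O(\beta^{-1}T^{1-c}L^c)$, where $c=c_1\epsilon$ if $U=\mathrm{Wronged}$ and $c=c_1\epsilon^2$ if $U=\mathrm{Unfair}$.*

The learner occasionally deploys a *lottery* $p$, which gives each distinct individual an independent uniform score from the grid. Put $\mu=1/(q+1)\in[\epsilon/6,1/5]$. The key step is that the objections to one lottery yield a nearly unbiased estimate of the unfairness of every grid policy, with a range independent of $k$.

**Lemma 4.3 (Counterfactual audit).** *Let $\delta\in(0,1/2]$. Let $K=11/\mu$ if $U=\mathrm{Wronged}$, and $K=841/\mu^2$ if $U=\mathrm{Unfair}$. For each grid-valued policy $f$, one can compute a number $\hat u(f)$ from the individuals, $p$, $V_\alpha(p)$ and private randomness such that, for every panel,*
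$$|\mathbb E\hat u(f)-U_\alpha(f)|\le\delta\qquad\text{and}\qquad|\hat u(f)|\le\delta^{-K}.$$

**High-level proof idea.** View $V_\alpha(f)$ as a directed graph. The lottery agrees with $f$ on a random $\mu$ fraction of the vertices, so it reveals a random induced subgraph. We want to know whether the whole graph is empty. For the edges entering one vertex, we extrapolate from sampling rates below $\mu$ to rate $1$. For the whole graph we extrapolate twice, once for each end of an edge. The following lemma supplies the extrapolation.

**Lemma 4.4.** *For $\rho,\delta\in(0,1/2]$ there are finitely many rates $\nu_i\in(0,\rho]$ and real coefficients $b_i$ such that $\sum_i|b_i|\le\delta^{-10/\rho}$ and*
$$\Big|\sum_ib_i(1-\nu_i)^s-\mathbf 1[s=0]\Big|\le\delta\quad\text{for every integer }s\ge0.$$

*Proof.* Let $\ell=\lceil(2/\rho)\ln(1/\delta)\rceil\le(3/\rho)\ln(1/\delta)$. For $i\in[\ell]$ put $\nu_i=\frac\rho2(1+i/\ell)$ and $z_i=1-\nu_i$. The Blaschke product
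$$B(z)=\prod_{j=1}^\ell\frac{z_j-z}{1-z_jz}$$
has modulus $1$ on the unit circle, and $B(0)=\prod_jz_j\le e^{-\ell\rho/2}\le\delta$. Integrate $B(0)z^{s-1}/B(z)$ around the circle. The residue theorem gives
$$\Big|\mathbf 1[s=0]+\sum_i\frac{B(0)}{z_iB'(z_i)}\,z_i^s\Big|\le\delta.$$
So we take $b_i=-B(0)/(z_iB'(z_i))$. We have $B(0)\le z_i$, $1-z_iz_j\le2\rho$ and $|z_i-z_j|=\rho|i-j|/(2\ell)$. Hence
$$|b_i|\le\prod_{j\ne i}\frac{1-z_iz_j}{|z_i-z_j|}\le\frac{(4\ell)^{\ell-1}}{(i-1)!\,(\ell-i)!}.$$
These bounds sum to $(8\ell)^{\ell-1}/(\ell-1)!\le(8e)^\ell\le\delta^{-10/\rho}$. ∎

*Proof of Lemma 4.3.* Let $M=\{x\in X:p(x)=f(x)\}$. Each point belongs to $M$ independently with probability $\mu$. The lists $V_\alpha(p)$ and $V_\alpha(f)$ agree on $M^2$, and neither contains a pair $(x,x)$.

*Wronged individuals.* Apply Lemma 4.4 with $(\mu,\delta)$. Let $s_l$ be the number of $x\in X$ with $(x,x^l)\in V_\alpha(f)$. Let $Y_l$ be the number of $x\in M$ with $(x,x^l)\in V_\alpha(p)$. With the convention $0^0=1$, define
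$$\hat u(f)=\frac1k\sum_{l=1}^k\frac{\mathbf 1[x^l\in M]}\mu\Big(1-\sum_ib_i(1-\nu_i/\mu)^{Y_l}\Big).$$
Given $x^l\in M$, we have $Y_l\sim\mathrm{Bin}(s_l,\mu)$, so $(1-\nu_i/\mu)^{Y_l}$ has mean $(1-\nu_i)^{s_l}$. The mean of the $l$-th summand is therefore within $\delta$ of $\mathbf 1[s_l>0]$. Also $|\hat u(f)|\le(2/\mu)\delta^{-10/\mu}\le\delta^{-11/\mu}$.

*Flagged rounds.* Apply Lemma 4.4 with $(\mu/2,\delta^2)$ to get $(\nu_i,b_i)$, and with $(\mu/2,\delta^{41/\mu})$ to get $(\nu'_j,b'_j)$. Then
$$\sum_i|b_i|\le\delta^{-40/\mu},\qquad\sum_j|b'_j|\le\delta^{-820/\mu^2}.$$
For each $(i,j)$, draw sets $A,B\subseteq M$ as follows. Independently, place each $x\in M$ in both sets, in $A$ only, or in $B$ only, with respective probabilities
$$\nu_i\nu'_j/\mu,\qquad\nu_i(1-\nu'_j)/\mu,\qquad(1-\nu_i)\nu'_j/\mu.$$
These sum to at most $1$. After averaging over the lottery, $A$ and $B$ are *independent* random subsets of $X$ with rates $\nu_i$ and $\nu'_j$. Let $I_{ij}$ indicate that $A\times B$ contains no pair of $V_\alpha(p)$, or equivalently no pair of $V_\alpha(f)$. Define
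$$\hat u(f)=1-\sum_{i,j}b_ib'_jI_{ij}.$$
Its magnitude is at most $1+\delta^{-840/\mu^2}\le\delta^{-841/\mu^2}$.

In the graph $V_\alpha(f)$, let $s(A)$ be the number of vertices that receive an edge from $A$, and let $s_0$ be the number with an outgoing edge. Then $\mathbb E[I_{ij}\mid A]=(1-\nu'_j)^{s(A)}$, and the law of $A$ does not depend on $j$. Since $\Pr[s(A)=0]=(1-\nu_i)^{s_0}$,
$$\Big|\sum_jb'_j\,\mathbb EI_{ij}-(1-\nu_i)^{s_0}\Big|\le\delta^{41/\mu}.$$
Multiply by $b_i$ and sum over $i$. This gives $|\mathbb E\hat u(f)-\mathbf 1[s_0>0]|\le\delta^{1/\mu}+\delta^2\le\delta$. ∎

The lottery accepts each individual with probability $1/2$, so it also supplies the missing labels.

> **Algorithm 3: Learning from lotteries.** Maintain exponential weights $P^t$ on $\Pi'$. In round $t$:
> - With probability $1-\delta$, deploy $f^t\sim P^t$ and set $\hat\ell^t=0$.
> - With probability $\delta$, deploy a lottery. For each $f\in\Pi'$, compute $\hat u(f)$ by Lemma 4.3 and $\hat e(f)=\frac2k\sum_i\hat y^i|f(x^i)-y^i|$. Set $\hat\ell^t(f)=(a^t\hat e(f)+\lambda^t\hat u(f))/\delta$.

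*Proof of Theorem 4.2.* Take $\delta=(L/T)^{1/(2K+4)}$. We show that weighted regret $8\delta T+1$ is achievable. This is trivial if $\delta>1/2$, so assume otherwise.

Let $\ell^t=a^t\mathrm{Err}^t+\lambda^tU^t_\alpha$. Condition on the past and on the round's individuals, labels and panel. Then $|\mathbb E\hat\ell^t(f)-\ell^t(f)|\le\delta$ for all $f\in\Pi'$, and the learner's expected loss is at most $\langle P^t,\ell^t\rangle+2\delta$.

Also $|\hat\ell^t|\le\Lambda:=2\delta^{-K-1}$. With $\eta=\sqrt{L/T}/\Lambda\le1/\Lambda$, the right side of (1) is at most $2\Lambda\sqrt{TL}=4\delta T$. The expected excess loss over any fixed $f\in\Pi'$ is thus at most $8\delta T$. Averaging over the policy $\sigma'$ of Lemma 3.3 adds at most $1$.

Now apply Theorem 3.2. The exponent $1/(2K+4)$ is $\Omega(\epsilon)$ for wronged individuals and $\Omega(\epsilon^2)$ for flagged rounds. ∎

## 5 Lower Bounds

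### 5.1 Short Reports, Proper Learners, and the Optimal Exponent

Theorem 4.2 uses lists, deploys lotteries that may be improper, and has an exponent that deteriorates with $\epsilon$. All three features are necessary.

**Theorem 5.1.** *Let $\epsilon\le1/120$, $\epsilon\le\alpha\le1/5$ and $c\in(0,1)$, and let $U$ be either measure. Assume one of the following.*

1. *Reports have $o(k)$ bits and are produced by any fixed, possibly randomized, rule from the panel, the deployed policy and the earlier observations. This includes every such rule for selecting a single pair.*
2. *Reports are lists and the learner is proper.*
3. *Reports are lists and $c\ge30000\,\epsilon$.*

*Then there is $\kappa>0$ such that, for infinitely many $k$, there are a class with $|\mathcal H|\le2^k$, a budget $\beta\ge\kappa/k^2$ and a horizon $T\le2^{k/\kappa}$ for which every such learner has regret at least $2^{\kappa k}T^{1-c}$ in some environment. In that environment the individuals are fixed, and the labels and panels are i.i.d. The bound holds even if all labels are revealed.*

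**Corollary 5.2.** *For $\alpha,\epsilon$ as above, let $c^*_U(\epsilon)$ be the supremum of the $c\in(0,1)$ for which list reports permit regret $\mathrm{poly}(k,\ln|\mathcal H|,1/\beta)\,T^{1-c}$. The polynomial may depend on $\epsilon$ and $c$. Then*
$$c^*_{\mathrm{Wronged}}(\epsilon)=\Theta(\epsilon),\qquad\Omega(\epsilon^2)\le c^*_{\mathrm{Unfair}}(\epsilon)\le O(\epsilon).$$

The corollary is immediate from Theorems 4.2 and 5.1. We prove the theorem through three lemmas.

All panels below have one member, and all distances between distinct individuals are at least $1/5$. We may therefore assume $\alpha=\epsilon$, since subtracting $\alpha-\epsilon$ from these distances gives the general case. So comparators are audited at tolerance $0$ and the learner at tolerance $\epsilon$.

A *test* $(x,x',\omega)$ is the auditor with distance $\omega$ between $x$ and $x'$ and distance $1$ on all other distinct pairs. Our instances contain two special individuals, $\top$ and $\bot$. A policy is *good* if $f(\top)-f(\bot)\ge1-\epsilon$, which implies $f(\top)\ge1-\epsilon$ and $f(\bot)\le\epsilon$.

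**Definition 5.3 (Hard family).** A hard family with *gap* $\Delta\in(0,1]$ and *leakage* $\tau>0$ provides, for every large $r$:

- a set of $k=\Theta(r)$ individuals, a class $\mathcal H$ on it, and a list of $S=O(r)$ tests;
- a distribution $P_0$ over auditors;
- distributions $P_\theta$ over auditors and policies $\pi_\theta\in\Delta\mathcal H$, for $\theta$ in a finite set $\Theta$.

For some integer $\Phi\ge1$ and some $a\ge0$, these must satisfy:

- **(H1)** $\pi_\theta(\top)=1$ and $\pi_\theta(\bot)=0$. Exactly $\Phi$ tests flag $\pi_\theta$. An auditor from $P_\theta$ accepts $\pi_\theta$ with probability $a+\Delta^r$, and never finds more than one individual wronged by it.
- **(H2)** At least $\Phi$ tests flag each good policy available to the learner. If exactly $\Phi$ do, an auditor from $P_0$ accepts it with probability at most $a$.
- **(H3)** For each available policy and history, the total variation distance between the reports under $P_0$ and $P_\theta$, averaged over $\theta$, is at most $\tau^r$.

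**Lemma 5.4.** *A hard family with $\tau^c<\Delta^2$ yields the conclusion of Theorem 5.1.*

*Proof.* For $\theta\in\Theta\cup\{0\}$, define an environment $\mathcal E_\theta$ as follows. All $k$ individuals arrive in every round. The label of $\top$ is $1$, the label of $\bot$ is $0$, and the others are fair coins. The auditor is one of the $S$ tests or a draw from $P_\theta$, with each option having probability $1/(S+1)$. Put
$$G=\frac{\Delta^r}{S+1},\qquad\beta_0=\frac{\Phi+1-a}{S+1}-G\ge\frac1{S+1}.$$
Take $\beta=\beta_0$ for flagged rounds and $\beta=\beta_0/k$ for wronged individuals. By (H1), $\pi_\theta$ is admissible in $\mathcal E_\theta$.

Suppose a learner has regret at most $R$ in all these environments. Let $B$ count the rounds in which its policy is not good. The expected error of a policy $f$ exceeds that of $\pi_\theta$ by $(1-f(\top)+f(\bot))/k\ge0$. Hence $\mathbb E_\theta B\le kR/\epsilon$ for each $\theta\in\Theta$.

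Couple the runs in $\mathcal E_0$ and $\mathcal E_\theta$ round by round. They diverge with probability at most the sum of the one-round total variation distances, taken in expectation under $\mathcal E_0$. By (H3), this is at most $T\tau^r$ for some $\theta$. Therefore
$$\mathbb E_0B\le kR/\epsilon+T^2\tau^r.$$

By (H2), a good policy is flagged in $\mathcal E_0$ with probability at least $\beta_0+G$, and $\beta_0+G\le1$. Since $\mathrm{Unfair}\le k\cdot\mathrm{Wronged}$, the learner's unfairness guarantee gives, for either measure,
$$(\beta_0+G)T-\mathbb E_0B\le\beta_0T+kR.$$
Combining the last two displays, $R\ge\frac{\epsilon T}{2k}(G-T\tau^r)$.

Choose $T=\lfloor G/(2\tau^r)\rfloor\le\tau^{-r}$. Since $\tau<\Delta$, we have $T\ge G/(4\tau^r)$ for large $r$. Then
$$\frac R{T^{1-c}}\ge\frac{\epsilon G\,T^c}{4k}\ge\frac{\epsilon}{16k(S+1)^2}\Big(\frac{\Delta^2}{\tau^c}\Big)^r=2^{\Omega(k)}.\qquad∎$$

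For cases 1 and 3 we take products of a fixed gadget. Let $Q=\lfloor1/(60\epsilon)\rfloor$, and define *levels* $\Gamma_h=\frac12+6\epsilon h\in[\frac12,\frac35]$ for $h=0,\dots,Q$.

**Definition 5.5 (Gadget).** A gadget consists of a finite set $Z$, level-valued functions $\sigma_1,\dots,\sigma_N$ on $Z$ called *modes*, and a random pair $(b,\xi)$. Here $b$ is a level-valued function on $Z$ and $\xi\in\{\pm1\}^N$. Let $E_i$ indicate that $\sigma_i\le b$ everywhere. We require that $\mathbb E\xi_i=0$, and that $a_0=\mathbb EE_i$ and $\Delta=\mathbb E\xi_iE_i>0$ do not depend on $i$.

An unrestricted learner could avoid objections by averaging the modes. The next lemma uses tests to force it to choose one.

**Lemma 5.6.** *Given a gadget, one can add $\top$, $\bot$ and finitely many other individuals to $Z$, extend the modes to them with $\sigma_i(\top)=1$ and $\sigma_i(\bot)=0$, and choose a finite list of tests and an integer $\Phi_0\ge1$ so that the following hold.*

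- *Exactly $\Phi_0$ tests flag each mode at tolerance $0$.*
- *At least $\Phi_0$ tests flag each good policy $f$ at tolerance $\epsilon$. If exactly $\Phi_0$ do, then for some $i$ we have $f(z)-f(\bot)\ge\sigma_i(z)-4\epsilon$ for all $z\in Z$.*

The final lemma is the core of case 3. It gives a gadget in which each sign affects whether its mode is accepted, while every experiment is almost uninformative about a typical sign.

**Lemma 5.7.** *There are an integer $D\ge5$ and a gadget with $\Delta\ge e^{-124D/Q}$ such that, for every $v:Z\to\mathbb R$, the random set $O_v=\{z:v(z)>b(z)\}$ satisfies*
$$\frac1N\sum_{i=1}^N\ \sum_{o\subseteq Z}\big|\mathbb E\big[\xi_i\mathbf 1[O_v=o]\big]\big|\le e^{-D}.$$

Appendix A proves Lemmas 5.6 and 5.7.

*Proof of Theorem 5.1.* We first describe the product construction. Take $r$ copies of a gadget, each extended by Lemma 5.6, sharing only $\top$ and $\bot$. Let $\mathcal H$ contain all binary functions on the resulting set, so that every policy is proper. For $\theta\in\Theta=[N]^r$, let $\pi_\theta$ use mode $\theta_g$ in copy $g$.

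Under $P_0$, draw independent pairs $(b_g,\xi_g)$. The auditor sets $d(z,\bot)=b_g(z)$ for $z$ in the $g$-th copy of $Z$, and distance $1$ on all other distinct pairs. To obtain $P_\theta$, reweight these draws by the density $1+\chi_\theta$, where $\chi_\theta=\prod_g\xi_{g,\theta_g}$.

Under $P_\theta$, the policy $\pi_\theta$ is accepted with probability $a_0^r+\Delta^r$, and only $\bot$ can be wronged. So (H1) holds with $\Phi=r\Phi_0$ and $a=a_0^r$.

For (H2), a good $f$ is flagged by at least $\Phi$ tests. If it is flagged by exactly $\Phi$, Lemma 5.6 assigns it a mode in every copy. If that mode exceeds $b_g$ at some $z$, it does so by at least $6\epsilon$. Then $f(z)-f(\bot)\ge b_g(z)+2\epsilon$, and $f$ is flagged. Hence $P_0$ accepts $f$ with probability at most $a_0^r$.

*Case 1.* Let $Z=[N]$ and $\sigma_i(z)=\Gamma_{\mathbf 1[z=i]}$. Let $\xi$ be uniform and $b(z)=\Gamma_{\mathbf 1[\xi_z=1]}$. Then $E_i=\mathbf 1[\xi_i=1]$ and $\Delta=1/2$, and the $\chi_\theta$ are orthonormal under $P_0$.

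Suppose there are $M=2^{o(k)}$ possible reports, and let $\phi_o\in[0,1]$ be the probability of report $o$ given the signs. By the Cauchy–Schwarz and Bessel inequalities, the average total variation distance is
$$\frac12\sum_oN^{-r}\sum_\theta|\mathbb E_0\chi_\theta\phi_o|\le\sum_o\sqrt{N^{-r}\,\mathbb E_0\phi_o}\le\sqrt{MN^{-r}}.$$
For large $r$ this is at most $N^{-r/4}$, so (H3) holds with $\tau=N^{-1/4}$. Choose $N>4^{4/c}$ and apply Lemma 5.4.

*Case 2.* Here we give a hard family directly. The individuals are $\top$, $\bot$ and $[r]\times[N]$. For $\theta\in[N]^r$, let $\pi_\theta$ be the indicator of $\{\top\}\cup\{(g,\theta_g):g\in[r]\}$. Let $\mathcal H$ consist of these functions and the zero function. The tests are $(\top,(g,i),1/5)$ for all $g,i$.

Under $P_0$, draw uniform signs $\xi_{g,i}$. Set $d((g,i),\bot)=1/2$ when $\xi_{g,i}=-1$, and set all other distances between distinct individuals to $1$. Define $P_\theta$ by the density $1+\chi_\theta$ as before. Then (H1) holds with $\Phi=r(N-1)$, $a=2^{-r}$ and $\Delta=1/2$.

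A proper $f$ has $f(\bot)=0$, and for each $g$ at most one $i$ has $f(g,i)>1/2$. If $f$ is good, passing the test for $(g,i)$ requires $f(g,i)\ge4/5-2\epsilon>1/2+\epsilon$. This gives (H2). The list depends on at most one sign for each $g$, so its law under $P_\theta$ differs from its law under $P_0$ for at most one $\theta$. Thus (H3) holds with $\tau=1/N$. Choose $N>4^{1/c}$ and apply Lemma 5.4.

*Case 3.* Use the product construction with the gadget of Lemma 5.7. Given $f$, put $v_g(z)=|f(z)-f(\bot)|-\epsilon$ on the $g$-th copy of $Z$. The list is determined by the sets $O_{v_g}$. By independence of the copies, the total variation distance for $\theta$ is at most
$$\frac12\prod_{g=1}^r\sum_o\big|\mathbb E\big[\xi_{g,\theta_g}\mathbf 1[O_{v_g}=o]\big]\big|.$$
Averaging over $\theta$ gives (H3) with $\tau=e^{-D}$. Since $Q\ge1/(120\epsilon)$, we have $c>248/Q$ and hence $\tau^c<\Delta^2$. Lemma 5.4 applies. ∎

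### 5.2 Adversarial Panels

With fixed individuals and i.i.d. panels, the admissible policies are exactly those whose expected total unfairness is at most $\beta T$. Theorem 4.1 competes with them at rate $\tilde O(\sqrt T)$. The same benchmark is out of reach when the panels form an arbitrary sequence.

**Theorem 5.8.** *Let $k=2$, $\alpha=\epsilon=1/20$ and $\beta=1/3$, and let $T$ be a multiple of $3$. There are fixed individuals and labels, and a class of size two, with the following property. Suppose that on every sequence of panels a learner is flagged on at most $\beta T+R$ rounds in expectation, and has expected excess error at most $R$ over each $\pi\in\Delta\mathcal H$ with $\sum_t\mathrm{Unfair}^t_0(\pi)\le\beta T$. Then $R\ge T/100$.*

*Proof.* The individuals are $\top$ and $\bot$, with labels $1$ and $0$. Let $\mathcal H=\{0,h\}$, where $h$ is correct on both. A policy with gap $g=f(\top)-f(\bot)$ has error $(1-g)/2$. Divide time into three phases of length $s=T/3$. In the first sequence, the distances between the two individuals in the three phases are $(3/4,1,1)$. In the second they are $(3/4,0,3/4)$. Let $F$ be the expected number of flags in phase one, which is the same for both sequences.

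In the first sequence, $h$ is a comparator with no error. An unflagged policy in phase one has error at least $1/10$, so $F\ge s-10R$.

In the second sequence, the learner can therefore afford at most $11R$ further flags in expectation. Its expected total gap is at most $s+0.05s+0.8s+11R$. The policy $\frac34h$ is flagged only in phase two and has total gap $2.25s$. Thus $2R\ge0.4s-11R$, which gives $R\ge T/100$. ∎

## 6 Conclusion and Future Directions

Individually fair online learning does not need a comparator that satisfies every panel. With randomly drawn panels, every point on the accuracy–fairness frontier can be matched from one-sided labels, up to the usual slack $\epsilon$. The form of the audit matters far more in this setting. One pair per round suffices against never-flagged comparators, but here it costs a factor exponential in $k$, which lists remove.

Three questions remain. The first is whether $c^*_{\mathrm{Unfair}}(\epsilon)$ has order $\epsilon$, order $\epsilon^2$, or lies in between. The second is which optimization oracles would make these guarantees computationally efficient. The third concerns the population of auditors. Our worst-case rates are too slow for practical use at small $\epsilon$, and Theorem 5.1 shows that much better exponents require either small batches or assumptions on how auditors disagree. It would be valuable to find realistic assumptions that suffice.

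## A Omitted Details from Section 5

### Proof of Lemma 5.6

Add *selectors* $s_i,s'_i$ for $i\in[N]$. For $A,B\in\{0,1\}^N$, define the *canonical scores*
$$s_i\mapsto\frac{3+A_i}5,\qquad s'_i\mapsto\frac{1+B_i}5,\qquad\top\mapsto1,\qquad\bot\mapsto0.$$
Extend mode $i$ by taking both $A$ and $B$ to be the $i$-th unit vector. We use three kinds of test.

*Logic tests.* On canonical scores at tolerance $0$, the following tests have the flag indicators shown.

| Test | Indicator | Test | Indicator |
|---|---|---|---|
| $(s_i,\bot,3/5)$ | $A_i$ | $(s_i,\top,1/5)$ | $1-A_i$ |
| $(s'_j,\bot,1/5)$ | $B_j$ | $(s'_j,\top,3/5)$ | $1-B_j$ |
| $(s_i,s'_j,1/5)$ | $1-B_j+A_iB_j$ | $(s_i,s'_j,2/5)$ | $A_i-A_iB_j$ |

Any integer combination of the $A_i$, $B_j$ and $A_iB_j$ is, up to an additive constant, the flag count of some multiset of these tests. Indeed, the last row supplies the products with either sign, and the other rows correct the linear terms. Choose a multiset with flag count $\Phi_1+\Psi(A,B)$, where
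$$\Psi(A,B)=\Big(\sum_iA_i-1\Big)\Big(\sum_jB_j-1\Big)+N\sum_i(A_i+B_i-2A_iB_i).$$
If $A\ne B$, then $\Psi\ge-(N-1)+N=1$. If $A=B$, then $\Psi=(\sum_iA_i-1)^2$. So $\Psi\ge0$, with equality exactly when $A=B$ is a unit vector. In particular, $\Phi_1$ is a nonnegative integer.

*Rounding tests.* For each selector $s$, with canonical values $u$ and $u+1/5$, include $\Phi_1+1$ copies of each of
$$(s,\bot,u),\qquad(s,\bot,u+\tfrac15),\qquad(s,\top,1-u),\qquad(s,\top,\tfrac45-u).$$
Exactly one of the four flags a canonical value at tolerance $0$. At tolerance $\epsilon$, they flag a good $f$ whenever, respectively,
$$f(s)>u+2\epsilon,\qquad f(s)>u+\tfrac15+2\epsilon,\qquad f(s)<u-2\epsilon,\qquad f(s)<u+\tfrac15-2\epsilon.$$
At least one of these conditions always holds. At least two hold if $f(s)$ is more than $2\epsilon$ from both canonical values.

*Linking tests.* Include $(s_i,z,4/5-\sigma_i(z))$ for all $i\in[N]$ and $z\in Z$. Mode $i$ meets this threshold with equality. Any other mode has gap at most $1/10$ on this pair, while the threshold is at least $1/5$. So no mode is flagged.

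Each mode is thus flagged by exactly $\Phi_0=2N(\Phi_1+1)+\Phi_1$ tests.

Now let $f$ be good. If some selector is more than $2\epsilon$ from both of its canonical values, the rounding tests alone give $(2N+1)(\Phi_1+1)>\Phi_0$ flags. Otherwise $f$ is within $2\epsilon$ of the canonical scores for some $(A,B)$. A logic test that flags these scores does so with margin at least $1/5>5\epsilon$, so it also flags $f$. The rounding and logic tests then give at least $\Phi_0+\Psi(A,B)$ flags.

If the total is exactly $\Phi_0$, then $A=B$ is the $i$-th unit vector for some $i$, and no linking test flags $f$. Hence, for all $z\in Z$,
$$f(z)\ge f(s_i)-\big(\tfrac45-\sigma_i(z)\big)-\epsilon\ge\sigma_i(z)-3\epsilon.$$
Subtracting $f(\bot)\le\epsilon$ gives the claim. ∎

### Proof of Lemma 5.7

The letters $n$, $p$ and $\lambda$ are local to this proof, and $\pi$ is the usual constant. We choose $D$ large in terms of $Q$, and then a perfect square $n$ large in terms of both. Put $N=n^{3/2}$ and $\lambda=Q/(50D)$.

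**Construction.** Independently for each $i\in[N]$, draw $J_i\sim\mathrm{Bin}(2D,1/2)-D$ and an independent $\zeta_i\sim\mathrm{Bernoulli}(Q^{-2})$. Set
$$\xi_i=(-1)^{J_i},\qquad w_i=\lambda\zeta_iJ_i^2.$$
Then $\mathbb Ew_i=1/(100Q)$ and $w_i\le w_{\max}:=QD/50$. A finite difference of order $2D$ annihilates polynomials of degree less than $2D$, so
$$\mathbb E[\xi_iw_i^s]=0\qquad\text{for }0\le s<D.\tag{2}$$

Let $p=1/(100Qn)$. Given these variables, do the following independently for each *slot* $j\in[n]$.

- Form $K_j\subseteq[N]$ by including each $i$ independently with probability $w_i/n$.
- Draw $h_j$ uniformly from $[Q]$.
- Form a tuple $A_j=(A_{j,1},\dots,A_{j,Q})$ with $A_{j,h_j}=K_j$. Its other entries are independent *decoys*, each containing every $i$ independently with probability $p$.

For a single slot, after averaging over the weights, $K_j$ has the same law as a decoy. Thus $A_j$ is independent of $h_j$.

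Let $Z=[n]\times(2^{[N]})^Q$. At the individual $(j,C_1,\dots,C_Q)$, mode $i$ takes the value $\Gamma_h$, where $h$ is the largest index with $i\in C_h$, or $0$ if there is none.

The *default threshold* at this individual is $\Gamma_h$, where $h$ is the least index in $\{h_j,\dots,Q\}$ such that $C_{h'}=A_{j,h'}$ for all $h'>h$. The function $b$ equals the default except at the individuals $(j,A_j)$, where it is lowered from $\Gamma_{h_j}$ to $\Gamma_{h_j-1}$. The construction is symmetric in the modes, and $\mathbb E\xi_i=0$ by (2).

**The gap.** We claim that $E_i=0$ exactly when $i\in A_{j,h}$ for some $j$ and some $h\ge h_j$. If such $j$ and $h$ exist, mode $i$ exceeds $b$ at $(j,A_j)$. Conversely, suppose mode $i$ has value $\Gamma_h$ and exceeds $b$ at $(j,C)$. The definition of $b$ gives $h\ge h_j$ and $i\in C_h=A_{j,h}$.

Mode $i$ avoids all decoys above the indices $h_j$ with probability at least $1-nQp=0.99$. This event is independent of $\xi_i$ and of the sets $K_j$. So $\Delta$ is a factor in $[0.99,1]$ times $\mathbb E[\xi_i(1-w_i/n)^n]$. As $n\to\infty$, this expectation tends to $Q^{-2}\,\mathbb E[(-1)^Je^{-\lambda J^2}]$, where $J$ has the law of $J_i$.

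Let $Y\sim\mathcal N(0,2\lambda)$. Then $e^{-\lambda J^2}=\mathbb E_Ye^{\mathrm iYJ}$, and $J$ has characteristic function $t\mapsto\cos^{2D}(t/2)$. Hence
$$\mathbb E[(-1)^Je^{-\lambda J^2}]=\mathbb E\sin^{2D}(Y/2).$$
For $Y\in[\pi-D^{-1/2},\pi]$ we have $\sin^{2D}(Y/2)\ge(1-\frac1{8D})^{2D}\ge\frac34$. This interval has probability at least
$$(4\pi\lambda D)^{-1/2}e^{-\pi^2/(4\lambda)}\ge(4\pi Q/50)^{-1/2}e^{-123.4D/Q}.$$
The prefactors depend only on $Q$. So $\Delta\ge e^{-124D/Q}$ for large $D$ and then all large $n$.

**What an experiment reveals.** Fix $v$. Call slot $j$ *hit* if $v(j,A_j)\in(\Gamma_{h_j-1},\Gamma_{h_j}]$. Since $A_j$ is independent of $h_j$, each slot is hit with probability at most $1/Q$. The default thresholds depend only on the indices $h_j$ and the decoys. Lowering the threshold at $(j,A_j)$ changes $O_v$ only if slot $j$ is hit.

Fix $i$. Let $\mathcal F_i$ record all random choices other than $J_i$, $\zeta_i$ and the bits $\mathbf 1[i\in K_j]$ for $j\in[n]$. It is independent of those omitted variables. For $e\in\{0,1\}$, let $I^e_{ij}$ indicate that slot $j$ would be hit if $\mathbf 1[i\in K_j]$ were set to $e$. Call slot $j$ *exposed for $i$* if $I^0_{ij}=1$ or $I^1_{ij}=1$. Exposure is determined by $\mathcal F_i$. The set $O_v$ is a function of $\mathcal F_i$ and the bits $\mathbf 1[i\in K_j]$ in the exposed slots.

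**Few slots are exposed.** In this step, implied constants depend only on $Q$ and $D$. Let $\delta_{ij}=\mathbb EI^1_{ij}-\mathbb EI^0_{ij}$. For fixed $j$, the bits $\mathbf 1[i\in K_j]$, $i\in[N]$, are independent with mean $p$. Bessel's inequality, applied to the indicator that slot $j$ is hit, gives
$$p(1-p)\sum_i\delta_{ij}^2\le1.$$
The probability of a hit is a convex combination of $\mathbb EI^0_{ij}$ and $\mathbb EI^1_{ij}$, so $\mathbb EI^e_{ij}\le1/Q+|\delta_{ij}|$. Put $\varphi^e_i=\frac1n\sum_jI^e_{ij}$. Then
$$\frac1N\sum_i(\mathbb E\varphi_i^e-1/Q)_+\le\big(Np(1-p)\big)^{-1/2}=O(n^{-1/4}).$$

Given the weights $w$, the slots are independent, so $\mathrm{Var}(\varphi_i^e\mid w)\le1/n$. Changing one weight changes $\mathbb E[\varphi_i^e\mid w]$ by at most $w_{\max}/n$. By the Efron–Stein inequality,
$$\mathrm{Var}(\varphi_i^e)\le\frac1n+\frac{Nw_{\max}^2}{n^2}=O(n^{-1/2}).$$
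Consequently $\frac1N\sum_i\mathbb E(\varphi_i^e-1/Q)_+=O(n^{-1/4})$. At most $n(\varphi^0_i+\varphi^1_i)$ slots are exposed for $i$. Markov's inequality now gives, uniformly in $v$,
$$\frac1N\sum_i\Pr[\text{more than }3n/Q\text{ slots are exposed for }i]=O(n^{-1/4}).\tag{3}$$

**Exposed slots say little about the sign.** Condition on a value of $\mathcal F_i$ with $n'\le3n/Q$ exposed slots. Let $\mathsf e_0,\mathsf e_1$ be the point masses at $0$ and $1$. Given also $J_i$ and $\zeta_i$, the exposed bits have law
$$\Big(\mathsf e_0+\frac{w_i}n(\mathsf e_1-\mathsf e_0)\Big)^{\otimes n'}=\sum_{s=0}^{n'}\Big(\frac{w_i}n\Big)^s\mathsf m_s.$$
The signed measures $\mathsf m_s$ do not depend on $w_i$, and $\|\mathsf m_s\|_1\le\binom{n'}s2^s$.

Multiply by $\xi_i$ and take expectations. The terms with $s<D$ vanish by (2). The resulting signed measure has $\ell_1$ norm at most
$$\sum_{s\ge D}\frac{(6w_{\max}/Q)^s}{s!}=\sum_{s\ge D}\frac{(0.12D)^s}{s!}\le\sum_{s\ge D}3^{-s}=\tfrac32\cdot3^{-D},$$
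where we used $s!\ge(s/e)^s$.

Passing from the exposed bits to $O_v$ cannot increase this norm. For the remaining values of $\mathcal F_i$, the norm is at most $1$. Averaging over $\mathcal F_i$ and $i$, and using (3), the quantity in the lemma is at most $\frac32\cdot3^{-D}+O(n^{-1/4})$. For $D\ge5$ and large $n$, this is at most $e^{-D}$. ∎
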